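# On the accelerated augmented Lagrangian method when no Lagrange multiplier exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linearly constrained convex programs over a compact set, all cluster points of the primal iterates of the augmented Lagrangian method (ALM) are solutions, even if no Lagrange multiplier exists. We show that acceleration destroys this property. The accelerated ALM of He and Yuan, with bounded nondecreasing penalty matrices, keeps it on all problems whose optimal value satisfies a one-sided Hölder condition of order $\nu$ if and only if $\nu\ge 2/3$.

The obstruction applies to every method with bounded penalties that accesses the set only through ALM subproblems and takes their solutions as its primal iterates. Suppose that the dual residual is at most $\gamma_k\|\lambda^*\|^2$ whenever a multiplier $\lambda^*$ exists. If $\gamma_k=o(1/k)$, the method fails on a problem with three variables and two equations. For $1<p\le2$, the rate $\gamma_k=O(1/k^p)$ is compatible with convergence under the Hölder condition if and only if $\nu\ge(2p-2)/(2p-1)$.

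We also give a safeguarded method whose cluster points are always solutions. If $\|\lambda^*\|\le R$ with $R\ge2$, it attains the rate $O(1/k^2)$ after $O(R^2\ln^2R)$ iterations. In this class of methods, a delay of order $R^2$ is unavoidable.

**Keywords.** Convex programming, augmented Lagrangian method, acceleration, constraint qualification, lower bound.

## 1 Introduction

The augmented Lagrangian method (ALM) of Hestenes [9] and Powell [12] is usually analyzed through the distance of its dual iterates to a Lagrange multiplier. This paper concerns problems that may have no multiplier. We consider

$$\min\{f(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1.1}$$

where $f:\Re^n\to\Re$ is convex and differentiable, $A\in\Re^{m\times n}$ and $b\in\Re^m$. Throughout, $\mathcal X$ is convex and compact, and (1.1) is feasible with optimal value $f^*$. The Lagrange function and the dual residual are

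$$L(x,\lambda)=f(x)-\lambda^T(Ax-b),\qquad \varphi(\lambda)=f^*-\min_{x\in\mathcal X}L(x,\lambda)\ge0.\tag{1.2}$$

A multiplier is a point $\lambda^*$ with $\varphi(\lambda^*)=0$. Compactness gives $\inf\varphi=0$, but without a constraint qualification the infimum need not be attained.

Given $\lambda^k$ and a symmetric positive definite penalty matrix $H_k$, an ALM step computes

$$\begin{cases}\tilde x^k\in\operatorname{Argmin}\{L(x,\lambda^k)+\frac12\|Ax-b\|_{H_k}^2\mid x\in\mathcal X\},\\ \tilde\lambda^k=\lambda^k-H_kr^k,\quad\text{where } r^k=A\tilde x^k-b.\end{cases}\tag{1.3}$$

The classical ALM continues with $\lambda^{k+1}=\tilde\lambda^k$. The accelerated ALM (AALM) of He and Yuan [7] takes $t_1=1$, $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$ and

$$\lambda^{k+1}=\tilde\lambda^k+\frac{t_k-1}{t_{k+1}}(\tilde\lambda^k-\tilde\lambda^{k-1})+\frac{t_k}{t_{k+1}}(\tilde\lambda^k-\lambda^k).\tag{1.4}$$

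For a fixed scalar penalty, this is Güler's second proximal point method [6] applied to the dual. We start both methods from $\lambda^1=\tilde\lambda^0=0$, which can be arranged by replacing $f$ with $L(\cdot,\lambda^1)$. For $H_1\preceq H_2\preceq\cdots$, it is proved in [7] that

$$\varphi(\tilde\lambda^k)\le\frac{\|\lambda^*\|^2_{H_1^{-1}}}{2k}\ \text{ for ALM},\qquad \varphi(\tilde\lambda^k)\le\frac{\|\lambda^*\|^2_{H_1^{-1}}}{(k+1)^2}\ \text{ for AALM}.\tag{1.5}$$

We say that a method *solves* (1.1) if every cluster point of $\{\tilde x^k\}$ is a solution. The classical ALM with a fixed penalty solves every problem (1.1), with or without a multiplier; see Andrews, Carpentier and Taylor [1] for a general treatment. Does this property survive acceleration?

On the dual side it does, since accelerated methods are known to approach an unattained infimum [2, 6]. See also [13] for functions that are unbounded below. On the primal side, the convergence theorems for accelerated Lagrangian methods in [5, 8] assume that a primal-dual solution exists. We know of no result on the iterates $\tilde x^k$ of AALM without this assumption.

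We measure the degeneracy of (1.1) by the condition that, for some $c>0$,

$$f(x)\ge f^*-c\|Ax-b\|^\nu,\qquad\forall x\in\mathcal X.\tag{H$_\nu$}$$

For $\nu=1$ this is equivalent to the existence of a multiplier. The condition weakens as $\nu$ decreases, and we take $0<\nu<1$ from now on.

In Section 2 we prove that AALM with bounded nondecreasing penalties solves (1.1) when $\nu\ge2/3$. In Section 3 we show that for each $\nu<2/3$ it can cluster at the worst feasible point. The proof uses the complexity bound rather than the formula (1.4). It applies to every rule, even a randomized one, that chooses $\lambda^k$ and bounded $H_k$ from earlier subproblem solutions, and shows that no such rule improves the order of the first bound in (1.5) while solving all problems. Section 4 gives two methods showing that the restrictions found in Section 3 are sharp, the second up to a logarithmic factor. Section 5 concludes.

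The negative results concern the subproblem solutions $\tilde x^k$. Averages behave differently (Remark 2.6).

## 2 The convergence of AALM without multipliers

This section proves the positive result for AALM. We begin with estimates for a slightly more general scheme, which will be needed again in Section 4.

By the optimality condition, $\tilde x^k$ solves the subproblem in (1.3) if and only if it minimizes $L(\cdot,\tilde\lambda^k)$ over $\mathcal X$. Writing $\varphi_k=\varphi(\tilde\lambda^k)$, we obtain

$$f(\tilde x^k)-f^*=(\tilde\lambda^k)^Tr^k-\varphi_k\tag{2.1}$$

and

$$\varphi(\mu)\ge\varphi_k+(r^k)^T(\mu-\tilde\lambda^k),\qquad\forall\mu\in\Re^m.\tag{2.2}$$

Let $t_1>0$, $t_k\ge0$ and $T_k=t_1+\dots+t_k$, with $T_0=0$ and $t_k^2\le T_k$. Starting from $z^0=\tilde\lambda^0=0$, combine (1.3) with

$$\lambda^k=\tilde\lambda^{k-1}+\frac{t_k}{T_k}(z^{k-1}-\tilde\lambda^{k-1}),\qquad z^k=z^{k-1}-2t_kH_kr^k.\tag{2.3}$$

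The weights of AALM satisfy $T_k=t_k^2$ and $(k+1)/2\le t_k\le k$. For these weights (2.3) gives

$$z^k-\tilde\lambda^k=(t_k-1)(\tilde\lambda^k-\tilde\lambda^{k-1})+t_k(\tilde\lambda^k-\lambda^k),$$

so that (2.3) is the same as (1.4).

The first lemma is the standard estimate of [6, 7], with an arbitrary comparison point in place of $\lambda^*$. Define the nondecreasing function

$$\Phi(T)=\inf_\mu\{4T\varphi(\mu)+\|\mu\|^2_{H_1^{-1}}\}.$$

**Lemma 2.1.** *If $H_k\preceq H_{k+1}$ for all $k$, the scheme (2.3) satisfies*

$$4T_k\varphi_k+4\sum_{i=1}^k(T_i-t_i^2)\|r^i\|_{H_i}^2\le\Phi(T_k),\qquad\|z^k\|^2_{H_k^{-1}}\le4\Phi(T_k).\tag{2.4}$$

**Proof.** Apply (2.2) at $\tilde\lambda^{k-1}$ and at $\mu$, with weights $T_{k-1}$ and $t_k$. Since

$$T_k\tilde\lambda^k=T_{k-1}\tilde\lambda^{k-1}+t_kz^{k-1}-T_kH_kr^k,\tag{2.5}$$

we get

$$T_k\varphi_k-T_{k-1}\varphi_{k-1}-t_k\varphi(\mu)\le t_k(r^k)^T(z^{k-1}-\mu)-T_k\|r^k\|^2_{H_k}.$$

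The update of $z^k$ gives

$$4t_k(r^k)^T(z^{k-1}-\mu)=\|z^{k-1}-\mu\|^2_{H_k^{-1}}-\|z^k-\mu\|^2_{H_k^{-1}}+4t_k^2\|r^k\|^2_{H_k}.$$

Summing and using $H_{i+1}^{-1}\preceq H_i^{-1}$, we obtain

$$4T_k\varphi_k+\|z^k-\mu\|^2_{H_k^{-1}}+4\sum_{i=1}^k(T_i-t_i^2)\|r^i\|^2_{H_i}\le4T_k\varphi(\mu)+\|\mu\|^2_{H_1^{-1}}.$$

The right-hand side also bounds $\|\mu\|^2_{H_k^{-1}}$. Both assertions follow by taking the infimum over $\mu$. $\square$

**Lemma 2.2.** *We have $\Phi(T)=o(T)$ as $T\to\infty$. Under $(\mathrm H_\nu)$,*

$$\Phi(T)=O(T^\alpha),\qquad\text{where }\alpha=\frac{2-2\nu}{2-\nu},$$

*with a constant depending only on $c$, $\nu$ and $H_1$.*

**Proof.** By the minimax theorem,

$$\min_{\|\mu\|\le R}\varphi(\mu)=\max_{x\in\mathcal X}\{f^*-f(x)-R\|Ax-b\|\}.$$

By compactness this tends to zero as $R\to\infty$, which proves the first assertion. Under $(\mathrm H_\nu)$ it is at most

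$$\max_{s\ge0}(cs^\nu-Rs)\le c^{1/(1-\nu)}R^{-\nu/(1-\nu)}.$$

The choice $R=T^{\alpha/2}$ proves the second. $\square$

By (2.1), the objective error is at most $\|\tilde\lambda^k\|\|r^k\|$. The next lemma shows that this product need only be bounded, which settles the borderline cases below.

**Lemma 2.3.** *Let $(\tilde x^k,\tilde\lambda^k)$ be generated by any sequence of steps (1.3). Suppose that $r^k\to0$ and that $\{\varphi_k\}$ and $\{\|\tilde\lambda^k\|\|r^k\|\}$ are bounded. Then every cluster point of $\{\tilde x^k\}$ is a solution.*

**Proof.** Pass to a subsequence along which $\tilde x^k$ converges. Its limit is feasible. If $\tilde\lambda^k$ is bounded along this subsequence, the limit is optimal by (2.1).

Otherwise we may assume that $\|\tilde\lambda^k\|\to\infty$ and $\tilde\lambda^k/\|\tilde\lambda^k\|\to d$. For every $x\in\mathcal X$ we have $(\tilde\lambda^k)^T(Ax-b)\le\varphi_k+f(x)-f^*$, and hence $d^T(Ax-b)\le0$. In particular $d^Tr^k\le0$, so that

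$$f(\tilde x^k)-f^*\le(\tilde\lambda^k)^Tr^k\le\|\tilde\lambda^k\|\Big(\frac{\tilde\lambda^k}{\|\tilde\lambda^k\|}-d\Big)^Tr^k\to0.\qquad\square$$

**Theorem 2.4.** *Let $H_1\preceq H_2\preceq\cdots\preceq\bar\beta I$. Then AALM satisfies $\varphi_k\to0$ and $r^k\to0$. Under $(\mathrm H_\nu)$,*

$$f(\tilde x^k)-f^*\le Ck^{(2-3\nu)/(2-\nu)},\tag{2.6}$$

*where $C$ depends only on $c$, $\nu$, $H_1$ and $\bar\beta$. If $\nu\ge2/3$, AALM solves (1.1).*

**Proof.** Put $Z_k=2\sqrt{\bar\beta\Phi(t_k^2)}$. By (2.4), $\|z^i\|\le Z_k$ for $i\le k$. The identities

$$\tilde\lambda^k=\Big(1-\frac1{t_k}\Big)\tilde\lambda^{k-1}+\frac{z^{k-1}+z^k}{2t_k},\qquad H_kr^k=\frac{z^{k-1}-z^k}{2t_k}$$

give $\|\tilde\lambda^k\|\le Z_k$ and $\|H_kr^k\|\le Z_k/t_k$. Lemmas 2.1 and 2.2 now yield $\varphi_k\to0$ and $r^k\to0$.

Under $(\mathrm H_\nu)$ we have $Z_k=O(k^\alpha)$, and so $\|\tilde\lambda^k\|\|r^k\|=O(k^{2\alpha-1})$. Since $2\alpha-1=(2-3\nu)/(2-\nu)$, the remaining assertions follow from (2.1) and Lemma 2.3. $\square$

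*Remark 2.5.* The exponent in (2.6) is attained in the worst case. Fix $N\ge2$, let $H_k=1$, and put $h=t_{N-1}^{-2/(2-\nu)}$ and $P=ht_{N-1}^2=h^{\nu-1}$. The problem

$$\min\{Px\mid x=0,\ x\in[-h,1]\}$$

satisfies $(\mathrm H_\nu)$ with $c=1$. Here $\tilde x^k$ is the projection of $\lambda^k-P$ onto $[-h,1]$. Induction gives $\tilde x^k=-h$ for $k<N$ and $\lambda^k=h(t_k^2-1)$ for $k\le N$. Hence $\tilde x^N=h(t_N-1)$, and $f(\tilde x^N)=h^\nu(t_N-1)$ has order $N^{(2-3\nu)/(2-\nu)}$. This error arises because $\lambda^N$ overshoots a kink of $\varphi$.

*Remark 2.6.* For $H_k\equiv H$, the averages $\hat x^k=T_k^{-1}\sum_{i\le k}t_i\tilde x^i$ of AALM always have only optimal cluster points. This is the usual primal recovery argument, as in [11]. In the proof of Lemma 2.1, take $\mu=0$ and use (2.1) in place of (2.2) at $\mu$. This gives $\sum_{i\le k}t_i(f(\tilde x^i)-f^*)\le0$, so $f(\hat x^k)\le f^*$. Moreover $A\hat x^k-b=-H^{-1}z^k/(2T_k)\to0$.

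## 3 An obstruction to acceleration

We now show that every sufficiently fast method repeats the overshoot of Remark 2.5 infinitely often on a single problem. The oracle viewpoint is that of Nemirovsky and Yudin [10]. For other convex counterexamples assembled from infinitely many pieces, see Bolte and Pauwels [4].

A *multiplier method* is a rule that chooses $\lambda^k$ and $H_k\succ0$ as measurable functions of $\tilde x^1,\dots,\tilde x^{k-1}$ and of a random seed, and then performs (1.3). It may use $f$, $A$ and $b$, but has no other access to $\mathcal X$. Momentum, restarts, over-relaxation and adaptive penalties are all allowed.

The *cost* of reaching accuracy $\varepsilon$ is the sum of the norms $\|H_k\|$ up to and including the first $k$ with $\varphi_k\le\varepsilon$. It is infinite if there is no such $k$. For a fixed penalty, the cost is proportional to the number of iterations. Let $B(R,\varepsilon)$ be the supremum of the expected cost over the problems that have a multiplier of norm at most $R$.

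We assume that there are positive sequences with

$$R_j\to\infty,\qquad\varepsilon_j\to0,\qquad B(R_j,\varepsilon_j)/R_j^2\to0.\tag{3.1}$$

Put $\rho_j=R_j/3$, $\delta_j=3^{-j}$ and $D_j=\delta_j\rho_j/8$. After passing to a subsequence of $(R_j,\varepsilon_j)$ and renumbering, we may assume that

$$\varepsilon_1\le\tfrac14,\quad\varepsilon_{j+1}\le\tfrac12\varepsilon_j,\quad D_1\ge2,\quad D_{j+1}\ge2\rho_j,\quad B(R_j,\varepsilon_j)\le2^{-j}D_j^2.\tag{3.2}$$

In particular, $\rho_j$ and $D_j$ increase to infinity.

All problems in the construction have the form

$$\min\{x_3\mid x_1=x_2=0,\ x\in\operatorname{conv}W\},\tag{3.3}$$

where $W\subset\Re^3$ is compact. Thus $Ax=(x_1,x_2)$ and $b=0$. Write

$$\ell_x(\lambda)=\lambda^TAx-x_3,\qquad\varphi_W(\lambda)=\max_{w\in W}\ell_w(\lambda),$$

and call $w\in W$ *active* at $\lambda$ if it attains this maximum.

The subproblem in (1.3) is strictly convex in $(x_1,x_2)$ and increasing in $x_3$, so its solution is unique. A point $x\in\operatorname{conv}W$ is that solution if and only if

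$$\ell_x(\pi)=\varphi_W(\pi)\quad\text{for }\pi=\lambda^k-H_kAx.\tag{3.4}$$

In this case every point of $W$ with positive weight in a representation of $x$ is active at $\pi$.

We construct a random set, independently of the seed of the method. Let $I_0=[0,1]$. Given $I_{j-1}=[\sigma,\sigma+3\delta_j]$, toss a fair coin to choose one of the two options

$$\begin{aligned}a_j&=(-\sigma-\delta_j,\ 1),&I_j&=[\sigma,\ \sigma+\delta_j],\\ a_j&=(\sigma+2\delta_j,\ -1),&I_j&=[\sigma+2\delta_j,\ \sigma+3\delta_j].\end{aligned}\tag{3.5}$$

Independently, choose $M_j$ uniformly in $[D_j,2D_j]$. Define

$$u_j=(-\varepsilon_j/\rho_j,\ 0,\ -2\varepsilon_j),\qquad w_j=(a_j/M_j,\ 1),\qquad\bar x=(0,0,1),$$

and

$$V=\{0,\ \bar x,\ (0,-1,1),\ (-1,1,1)\}\cup\{u_j,w_j\mid j\ge1\}.$$

The points $u_j$ draw the dual iterates to infinity, and the points $w_j$ create kinks at positions unknown to the method. We also need

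$$V_j=V\setminus\{w_i\mid i\ge j\},\qquad V_j'=V_j\setminus\{u_i\mid i>j\}.$$

All these sets are compact, because $u_j\to0$ and $w_j\to\bar x$.

**Lemma 3.1.** *For $W=V$, $V_j$ or $V_j'$, the feasible set of (3.3) is the segment $[0,\bar x]$, so that $f^*=0$ and $\varphi=\varphi_W$. The problem for $V_j'$ has a multiplier of norm at most $R_j$. If $\varepsilon_j=R_j^{-\nu/(1-\nu)}$ for all $j$, the problem for $V$ satisfies $(\mathrm H_\nu)$.*

**Proof.** Let $\sigma_\infty$ be the common point of the intervals $I_j$, and put $\tau(x)=-x_1-\sigma_\infty x_2$. By (3.5), $\tau\ge0$ on $V$, and $\tau(u_j)=\varepsilon_j/\rho_j>0$. A feasible point has $\tau=0$, so its representation involves no $u_j$. Its third coordinate therefore lies in $[0,1]$.

Let $\lambda^*=2\rho_j(1,\sigma_\infty)$. Then $\|\lambda^*\|\le R_j$, and $\ell_w(\lambda^*)=-2\rho_j\tau(w)-f(w)\le0$ for all $w\in V_j'$. Hence $\lambda^*$ is a multiplier for $V_j'$.

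Under the last hypothesis, $\varepsilon_j=(\varepsilon_j/R_j)^\nu\le\tau(u_j)^\nu$. Thus $V$ lies in the convex set $\{x\mid\tau(x)\ge0,\ x_3\ge-2\tau(x)^\nu\}$. Since $\tau(x)\le\sqrt2\|Ax\|$, condition $(\mathrm H_\nu)$ holds with $c=3$. $\square$

**Lemma 3.2.** *If $w_i\in V$ is active at $\lambda$, then $\lambda_1\ge D_i/2$.*

**Proof.** By (3.5), and because $(0,-1,1)$ and $(-1,1,1)$ belong to $V$,

$$a_i^T\lambda\le\max\{-\lambda_2,\ \lambda_2-\lambda_1\}+\max\{\lambda_1,0\}\le1+\varphi_V(\lambda)+\max\{\lambda_1,0\}.$$

Activity means that $a_i^T\lambda=M_i(1+\varphi_V(\lambda))$. Hence $\max\{\lambda_1,0\}\ge M_i-1\ge D_i/2$. $\square$

The next lemma shows that a small overshoot forces the largest possible objective value. Let

$$\psi(\lambda)=\sup\{0,\ \ell_{u_1}(\lambda),\ \ell_{u_2}(\lambda),\dots\}.$$

Note that $\psi\le\varphi_{V_j}$, and that $\psi(\lambda)\le1/2$ if $\lambda_1\ge0$.

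**Lemma 3.3.** *Let $(x,\pi)$ and $(x',\pi')$ be the outputs of (1.3) for $V_j$ and for $V$, respectively, from the same input $(\lambda,H)$. If*

$$\varphi_V(\pi)>\psi(\pi)+16\|H\|/D_j^2,\tag{3.6}$$

*then $f(x')=1$.*

**Proof.** Suppose that $f(x')<1$. Write $x'$ as a convex combination, with positive weights, of finitely many points of $V$. All of them are active at $\pi'$, and one of them, say $u$, belongs to $\{0,u_1,u_2,\dots\}$. Let $s$ be the total weight of the points $w_i$ with $i\ge j$.

If $s=0$, then $x'\in\operatorname{conv}V_j$, so $x'=x$ and $\pi'=\pi$. This gives $\varphi_V(\pi)=\ell_u(\pi)\le\psi(\pi)$, contrary to (3.6).

Let $s>0$. By Lemma 3.2, $\pi_1'\ge D_j/2$. If $u=u_l$, then $\ell_u(\pi')\ge0$ implies $\rho_l\ge D_j/4$. In all cases, therefore, $\|Au\|\le1/D_j$. Since $\|Aw_i\|\le\sqrt2/D_j$ for $i\ge j$, we have

$$\|A(w_i-u)\|_H\le\kappa:=4\|H\|^{1/2}/D_j,\qquad\forall i\ge j.$$

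Put $\Delta=\|A(x'-x)\|_H$. As $\pi-\pi'=HA(x'-x)$ and $u$ is active at $\pi'$,

$$\ell_{w_i}(\pi)-\ell_u(\pi)\le(\pi-\pi')^TA(w_i-u)\le\kappa\Delta,\qquad\forall i\ge j.\tag{3.7}$$

Using (3.4) for both problems and then (3.7), we obtain

$$\begin{aligned}\Delta^2&=[\ell_{x'}(\pi)-\ell_x(\pi)]+[\ell_x(\pi')-\ell_{x'}(\pi')]\\&\le\ell_{x'}(\pi)-\varphi_{V_j}(\pi)\\&\le s\,[\ell_u(\pi)+\kappa\Delta-\varphi_{V_j}(\pi)].\end{aligned}$$

Since $\ell_u(\pi)\le\varphi_{V_j}(\pi)$, this gives $\Delta\le\kappa$. Since $s>0$, it also gives $\varphi_{V_j}(\pi)\le\ell_u(\pi)+\kappa\Delta$. Together with (3.7), we conclude that $\varphi_V(\pi)\le\ell_u(\pi)+\kappa^2$, again contrary to (3.6). $\square$

We can now prove the main result.

**Theorem 3.4.** *Let a multiplier method satisfy (3.1). For almost every set $V$ constructed above, the method applied to (3.3) with $W=V$ gives, with probability one,*

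$$f(\tilde x^k)=1=\max_{x\in\mathcal X}f(x)\quad\text{for infinitely many }k,$$

*whereas $f^*=0$.*

**Proof.** We run the method on all the problems with the same seed. Let $\mathcal F_j$ be generated by the seed and by $(a_i,M_i)$, $i\le j$.

Fix $j$. In the run on $V_j$, denote the outputs by $(x^k,\pi^k)$ and the norms of the penalty matrices by $\beta_k$. This run is $\mathcal F_{j-1}$-measurable. Let $N$ be the first index with $\pi_1^N\ge\rho_j$. Put $S_j=\sum_{k\le N}\beta_k$, with $S_j=\infty$ if there is no such index.

*Step 1: the cost is small.* If $\lambda_1<\rho_j$, then (3.2) gives $\ell_{u_i}(\lambda)<\ell_{u_j}(\lambda)$ for all $i>j$. Hence $x^k\in\operatorname{conv}V_j'$ for $k<N$. The run on $V_j'$ therefore has the same outputs for $k<N$ and the same inputs for $k\le N$. It does not reach accuracy $\varepsilon_j$ before step $N$, because $\ell_{u_j}(\pi^k)>\varepsilon_j$ for $k<N$. By Lemma 3.1 and (3.2),

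$$\mathbb E S_j\le B(R_j,\varepsilon_j)\le2^{-j}D_j^2.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $S_j\le D_j^2/64$ for all large $j$.

*Step 2: a favorable event occurs infinitely often.* Put

$$q_k=\frac{a_j^T\pi^k}{1+\varphi_{V_j}(\pi^k)},$$

so that

$$\ell_{w_j}(\pi^k)-\varphi_{V_j}(\pi^k)=\big(1+\varphi_{V_j}(\pi^k)\big)\frac{q_k-M_j}{M_j}.\tag{3.8}$$

Let $E_j\in\mathcal F_j$ be the event that

$$S_j\le\frac{D_j^2}{64},\qquad a_j^T\pi^N\ge4D_j,\qquad M_j\notin\bigcup_{k\le N}\Big[q_k-\frac{32\beta_k}{D_j},\ q_k\Big].$$

Condition on $\mathcal F_{j-1}$ and suppose that the first requirement holds. The two candidates for $a_j$ sum to $(\delta_j,0)$, and $\delta_j\pi_1^N\ge8D_j$. So at least one of them meets the second requirement. Given $a_j$, the intervals in the third requirement do not depend on $M_j$, and their total length is at most $D_j/2$. Hence $\mathbb P(E_j\mid\mathcal F_{j-1})\ge1/4$ whenever $S_j\le D_j^2/64$.

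Lévy's extension of the Borel–Cantelli lemma [14, Theorem 12.15] states that, for events $E_j\in\mathcal F_j$, infinitely many occur almost surely on the set where $\sum_j\mathbb P(E_j\mid\mathcal F_{j-1})=\infty$. By Step 1, this set has probability one.

*Step 3: each such event produces a bad iterate.* Assume $E_j$. Let $K$ be the first $k\le N$ with $q_k>M_j$, and let $K=N$ if there is none.

For $k<K$, (3.8) gives $\ell_{w_j}(\pi^k)\le\varphi_{V_j}(\pi^k)$. Also $\pi_1^k<\rho_j\le D_{j+1}/2$, so by Lemma 3.2 no $w_i$ with $i>j$ is active at $\pi^k$. Thus $\varphi_V(\pi^k)=\varphi_{V_j}(\pi^k)$. By (3.4), the runs on $V$ and $V_j$ have the same outputs before step $K$, and hence the same input at step $K$.

We verify (3.6) at this step. If $q_K>M_j$, then $q_K-M_j>32\beta_K/D_j$. Since $M_j\le2D_j$, (3.8) yields

$$\varphi_V(\pi^K)\ge\ell_{w_j}(\pi^K)>\psi(\pi^K)+16\beta_K/D_j^2.$$

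Otherwise $K=N$ and $q_N\le2D_j$. Then $a_j^T\pi^N\ge4D_j$ implies $\varphi_V(\pi^N)\ge\varphi_{V_j}(\pi^N)\ge1$, while $\psi(\pi^N)+16\beta_N/D_j^2\le3/4$. In both cases Lemma 3.3 gives $f(\tilde x^K)=1$ in the run on $V$.

It remains to see that infinitely many distinct indices $K$ arise. If $\tilde x^K\ne x^K$, then some $w_i$ with $i\ge j$ is active at $\tilde\lambda^K$, and so $\tilde\lambda_1^K\ge D_j/2$. If $\tilde x^K=x^K$, then $\varphi_V(\pi^K)=\varphi_{V_j}(\pi^K)$. By (3.8) this forces $q_K\le M_j$, so $K=N$ and $\tilde\lambda_1^K\ge\rho_j\ge D_j/2$. Since $D_j\to\infty$, no index $K$ serves for infinitely many $j$. Fubini's theorem completes the proof. $\square$

**Corollary 3.5.** *Let a multiplier method use penalties $H_k\preceq\bar\beta I$. Suppose that, with probability one,*

$$\varphi_k\le\gamma_k\|\lambda^*\|^2,\qquad\forall k\ge1,$$

*on every problem with a multiplier $\lambda^*$, where $\gamma_k>0$ does not depend on the problem.*

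*(i) If $\liminf_k k\gamma_k=0$, the method fails to solve some problem of the form (3.3).*

*(ii) If $\gamma_k=O(k^{-p})$ with $1<p\le2$, and $\nu<(2p-2)/(2p-1)$, then it fails on such a problem satisfying $(\mathrm H_\nu)$.*

**Proof.** For (i), choose $k_j\to\infty$ with $\eta_j:=k_j\gamma_{k_j}\to0$. Put $\varepsilon_j=\sqrt{\eta_j}$ and $R_j^2=k_j/\sqrt{\eta_j}$. Then $\gamma_{k_j}R_j^2=\varepsilon_j$, so $B(R_j,\varepsilon_j)\le\bar\beta k_j=o(R_j^2)$.

For (ii), put $\varepsilon=R^{-\nu/(1-\nu)}$. The assumption on $\nu$ means that $2+\nu/(1-\nu)<2p$. Hence $B(R,\varepsilon)=O((R^2/\varepsilon)^{1/p})=o(R^2)$.

Both assertions now follow from Theorem 3.4 and Lemma 3.1. $\square$

**Corollary 3.6.** *Fix $\nu<2/3$ and a bounded nondecreasing sequence of $2\times2$ penalty matrices. There is a problem (3.3) satisfying $(\mathrm H_\nu)$ on which AALM has $\varphi_k\to0$ and $r^k\to0$, while a subsequence of $\{\tilde x^k\}$ converges to the worst feasible point $\bar x$.*

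**Proof.** By (1.5), the proof of Corollary 3.5(ii) applies with $p=2$ and gives $f(\tilde x^k)=1$ infinitely often. By Theorem 2.4, $\varphi_k\to0$ and $r^k\to0$. $\square$

*Remark 3.7.* Two equations are needed in Corollary 3.6. If $m=1$, then $\tilde\lambda^k/\|\tilde\lambda^k\|=d$ eventually in the proof of Lemma 2.3, and no bound on $\|\tilde\lambda^k\|\|r^k\|$ is required.

## 4 Two modified accelerated ALMs

Corollary 3.5 leaves two ways of retaining convergence. One can lower the order $p$, or one can postpone the acceleration. Both can be done within the scheme (2.3). We take $H_k=I$; any fixed penalty matrix reduces to this case by scaling $A$ and $b$.

For the analysis we write

$$\theta_k=\frac{t_k}{T_k},\qquad v^k=\lambda^k-\tilde\lambda^{k-1}=\theta_k(z^{k-1}-\tilde\lambda^{k-1}),\qquad s^k=\tilde\lambda^k-\tilde\lambda^{k-1}=v^k-r^k.$$

**Lemma 4.1.** *For all $k\ge1$,*

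$$\varphi_k-\varphi_{k-1}\le(r^k)^Ts^k\le\tfrac12\|v^k\|^2-\tfrac12\|r^k\|^2\tag{4.1}$$

*and*

$$\|s^{k+1}\|\le\|v^{k+1}-r^k\|.\tag{4.2}$$

**Proof.** The first assertion follows from (2.2) with $\mu=\tilde\lambda^{k-1}$. Applying (2.2) in both directions between steps $k$ and $k+1$ gives $(r^{k+1}-r^k)^Ts^{k+1}\ge0$. Substituting $r^{k+1}=v^{k+1}-s^{k+1}$, we get $\|s^{k+1}\|^2\le(v^{k+1}-r^k)^Ts^{k+1}$, which implies (4.2). $\square$

The next theorem shows that the threshold in Corollary 3.5(ii) is exact for every $p$.

**Theorem 4.2.** *Let $1<p\le2$, and use (2.3) with $H_k=I$ and $T_k=k^p/8$. If a multiplier $\lambda^*$ exists, then $\varphi_k\le2\|\lambda^*\|^2/k^p$. Moreover, the method solves every problem satisfying $(\mathrm H_\nu)$ with $\nu\ge(2p-2)/(2p-1)$.*

**Proof.** We have $t_k\le k^{p-1}/4$, and so $t_k^2\le T_k/2$. The first assertion follows from (2.4) and $\Phi\le\|\lambda^*\|^2$.

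The assumption on $\nu$ means that $p\alpha\le1$. Hence $\Phi(T_k)=O(k)$, and (2.4) gives

$$\varphi_k=O(k^{1-p}),\qquad\|z^k\|=O(\sqrt k),\qquad\sum_{i\le k}T_i\|r^i\|^2=O(k).\tag{4.3}$$

Summing (2.5) and using the Cauchy–Schwarz inequality, we obtain

$$\|\tilde\lambda^k\|\le\max_{i<k}\|z^i\|+\Big(\frac k{T_k}\sum_{i\le k}T_i\|r^i\|^2\Big)^{1/2}=O(\sqrt k).$$

Since $\theta_k=(p/k)(1+O(1/k))$, it follows that $\|v^k\|=O(k^{-1/2})$. By Lemma 2.3, it remains to prove that $\|s^k\|^2=O(1/k)$.

From (2.3) we have $v^{i+1}=\theta_{i+1}(v^i/\theta_i-2t_ir^i-s^i)$. Therefore

$$v^{i+1}-r^i=s^i-\omega_ir^i+\xi^i,$$

where

$$\omega_i=2t_i\theta_{i+1}=\tfrac{p^2}4i^{p-2}(1+O(1/i)),\qquad\xi^i=\Big(\frac{\theta_{i+1}}{\theta_i}-1\Big)v^i-\theta_{i+1}s^i.$$

Note that $\|\xi^i\|=O((\|v^i\|+\|r^i\|)/i)$. Squaring (4.2) and using (4.1), we get

$$\|s^{i+1}\|^2\le\|s^i\|^2+2\omega_i(\varphi_{i-1}-\varphi_i)+\omega_i^2\|r^i\|^2+O\Big(\frac{\|v^i\|^2+\|r^i\|^2}i\Big).\tag{4.4}$$

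By (4.3), $\sum_{k/2\le i\le k}\|r^i\|^2=O(k^{1-p})$. Hence some index $l\in[k/2,k]$ has $\|s^l\|^2=O(1/k)$. We sum (4.4) over $l\le i<k$. Summation by parts gives

$$\sum_{l\le i<k}\omega_i(\varphi_{i-1}-\varphi_i)\le\omega_l\varphi_{l-1}+\sum_{l\le i<k}|\omega_{i+1}-\omega_i|\varphi_i=O(1/k),$$

because $\omega_{i+1}-\omega_i=O(i^{p-3})$. The last two terms of (4.4) contribute $O(k^{p-3})$ and $O(1/k)$. Thus $\|s^k\|^2=O(1/k)$. $\square$

The second method needs no Hölder condition. Conventional safeguards confine the multiplier estimates and increase the penalty; see for example [3]. Here the penalty stays fixed, and we limit the length of the extrapolation.

**A safeguarded accelerated augmented Lagrangian method (SAALM)**

Step 1. Set $z^0=\tilde\lambda^0=0$ and $t_1=1$. Perform (2.3) and (1.3) with $H_1=I$.

Step $k\ge2$. If $\|r^{k-1}\|>2/\sqrt k$, set $t_k=0$. Otherwise let $t_k$ be the largest $t\ge0$ such that

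$$t^2\le T_{k-1}+t\qquad\text{and}\qquad\frac t{T_{k-1}+t}\|z^{k-1}-\tilde\lambda^{k-1}\|\le\frac1{\sqrt k}.\tag{4.5}$$

Perform (2.3) and (1.3) with $H_k=I$.

**Theorem 4.3.** *SAALM solves every problem (1.1). Moreover, there is an absolute constant $C$ such that, if a multiplier satisfies $\|\lambda^*\|\le R$ with $R\ge2$, then*

$$\varphi_k\le\frac{C\|\lambda^*\|^2}{k^2},\qquad\forall k\ge CR^2\ln^2R.\tag{4.6}$$

**Proof.** By construction, $\|v^k\|\le1/\sqrt k$. By (2.4), $\varphi_k\le\varphi(0)$. Summing (4.1), we get

$$\sum_{k=l+1}^{2l}\|r^k\|^2\le2\varphi_l+1,\qquad\forall l\ge1.\tag{4.7}$$

Hence $\sum_{k=l+1}^{2l}\|r^k\|=O(\sqrt l)$. Summing over dyadic blocks gives

$$\|\tilde\lambda^k\|\le\sum_{i\le k}(\|v^i\|+\|r^i\|)=O(\sqrt k).$$

By (4.2), $\|r^k\|\le\|r^{k-1}\|+2\|v^k\|$. Since $v^k=0$ when $\|r^{k-1}\|>2/\sqrt k$, we have

$$\|r^k\|\le\max\{\|r^{k-1}\|,\ 4/\sqrt k\}.$$

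By (4.7), some $i\in[k/2,k]$ has $\|r^i\|=O(k^{-1/2})$, and therefore $\|r^k\|=O(k^{-1/2})$. Lemma 2.3 proves the first assertion.

Now let $\|\lambda^*\|\le R$. The last display in the proof of Lemma 2.1, with $\mu=\lambda^*$, gives $\|z^k-\lambda^*\|\le R$. From (2.2) we obtain

$$\|\tilde\lambda^k-\lambda^*\|^2+2\varphi_k\le\|\lambda^k-\lambda^*\|^2.$$

By induction, all $\lambda^k$ and $\tilde\lambda^k$ lie within distance $R$ of $\lambda^*$. Consequently

$$\|\lambda^k-\lambda^*\|^2\le\|\tilde\lambda^{k-1}-\lambda^*\|^2+2R/\sqrt k.$$

Combining the last two inequalities and summing, we get

$$2\sum_{k\le2l}\varphi_k\le R^2+4R\sqrt{2l}.$$

Let $l\ge144R^2$. Then some $i\in(l,2l]$ has $\varphi_i\le1/4$. By (4.7), the number of indices $k\in(i,2i]$ with $\|r^k\|>2/\sqrt{k+1}$ is at most $3(2i+1)/8\le4i/5$. Hence at least $l/5$ of the first $5l$ iterations choose $t_k$ by (4.5).

At each of these iterations, one of the two constraints in (4.5) holds with equality. If it is the first, then $\sqrt{T_k}-\sqrt{T_{k-1}}\ge1/2$. If it is the second, then

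$$\ln T_k-\ln T_{k-1}\ge\theta_k\ge\frac1{2R\sqrt{5l}}.$$

One of the two cases occurs at least $l/10$ times. Since $T_k$ is nondecreasing and $T_1=1$,

$$T_{5l}\ge\min\Big\{\frac{l^2}{400},\ \exp\Big(\frac{\sqrt l}{45R}\Big)\Big\}.$$

When $l$ exceeds a sufficiently large absolute multiple of $R^2\ln^2R$, the minimum is $l^2/400$. Taking $l=\lfloor k/5\rfloor$ and using $\varphi_k\le\|\lambda^*\|^2/(4T_k)$, we obtain (4.6). $\square$

*Remark 4.4.* The delay in (4.6) is optimal up to the factor $\ln^2R$. Suppose that a multiplier method with bounded penalties solves every problem, and that $\varphi_k\le CR^2/k^2$ for $k\ge G(R)$ whenever a multiplier of norm at most $R$ exists. Then $B(R,1/R)=O(G(R)+R^{3/2})$. Theorem 3.4 therefore forces $\liminf_{R\to\infty}G(R)/R^2>0$.

## 5 Conclusions

On convex problems over a compact set, the classical ALM needs no constraint qualification. Its accelerated version does, and $2/3$ is the exact Hölder order required. Among multiplier methods with bounded penalties, no uniform improvement of the order $1/k$ preserves the optimality of all cluster points. The order $1/k^p$, $1<p\le2$, can preserve it under $(\mathrm H_\nu)$ exactly when $\nu\ge(2p-2)/(2p-1)$. A safeguard restores it on all problems, at the price of a delay that is essentially quadratic in the size of the multiplier.

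Two questions remain open: (a) whether AALM with a fixed penalty can fail on a semialgebraic problem, since our examples are convex hulls of countably many points; (b) whether the logarithmic factor in (4.6) can be removed.
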